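# What Smoothness Alone Buys in Plug-in Performative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in performative optimization explores once, fits a parametric model of the feedback, and optimizes under the fitted model. Its known guarantees combine smoothness of the model, which the learner controls, with regularity of the fitting problem, which depends on the unknown truth. We determine what smoothness gives on its own. Suppose the model has $d$ parameters, is $s$ times differentiable in them, and contains a map within distance $\eta$ of the truth. We find the optimal exponent $a$ in guarantees of the form $c\,\eta+O(n^{-a})$. It is a staircase in $c$: it equals $s/(2s+2d)$ for $4<c<8$, then $s/(2s+3d/2)$ for $8<c<12$, and it rises toward $s/(2s+d)$ without reaching it. Each step is determined by the density of graphs without short cycles. The main tool extends the greedy spanner bound from finite point sets to unions of low-dimensional subspaces.

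## 1 Introduction

A deployed predictor often changes the population it is evaluated on. Performative prediction [14] describes this with a *distribution map* $\mathcal D$, which sends each model $\theta\in\Theta$ to the data distribution it induces. The learner wants to minimize the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta),$$
but can learn about $\mathcal D$ only by deploying models.

Lin and Zrnic [9] approach this problem with a *distribution atlas* $\{\mathcal D_\beta\}$, a parametric family of maps that need not contain $\mathcal D$. Their protocol draws $n$ deployments from a fixed exploration distribution, fits $\hat\beta$, and returns the model $\hat\theta_{\rm PO}$ that is optimal under $\mathcal D_{\hat\beta}$. They bound its excess risk by a constant times the misspecification, plus $\tilde O(n^{-1/2})$.

This bound has two ingredients. The first is that the atlas is smooth in $\beta$, which the learner can arrange. The second is that the population fitting objective is convex, and strongly convex at its minimizer $\beta^*$. This depends on the unknown map, and it fails for models with redundant parameters. Moreover, misspecification is measured at $\beta^*$, which need not be the best map in the atlas. We therefore ask: *how fast can a learner compete with the best map in an atlas that is only known to be smooth?*

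### 1.1 Our contribution

Let $\mathrm{ex}_k(K)$ be the largest number of edges in a simple bipartite graph on $K$ vertices with no cycle of length at most $2k$. Define
$$\gamma_k=\limsup_{K\to\infty}\frac{\log \mathrm{ex}_k(K)}{\log K}-1 .$$
It is classical that $\frac1{2k-1}\le\gamma_k\le\frac1k$, and that $\gamma_k=\frac1k$ for $k=1,2,3,5$; see [4]. Erdős's girth conjecture predicts $\gamma_k=\frac1k$ for all $k$. Our results do not depend on it.

**Theorem 1 (Informal).** *Consider atlases with $d$ parameters and smoothness $s$, an arbitrary model set $\Theta$, and losses in $[0,1]$. Let $\eta$ be the misspecification of the best map in the atlas. Suppose that one round of exploration must serve every loss. If $k\geq1$ and $4k<c<4k+4$, then the supremum of the exponents $a$ for which one can guarantee*
$$\mathrm{PR}(\hat\theta_{\rm PO})-\min_\theta\mathrm{PR}(\theta)\le c\,\eta+O(n^{-a})$$
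*is*
$$a_k=\frac{s}{2s+d(1+\gamma_k)}.$$

A plug-in protocol attains every exponent below $a_k$, with no identifiability or convexity assumption and no knowledge of $\eta$. In particular, every infinitely smooth atlas admits the rate $n^{-1/2+o(1)}$.

The term $d\gamma_k$ is the joint cost of using a wrong model and exploring only once. It disappears if the atlas is correct, and also if a second round is allowed. For $s>2$, tailoring the exploration to the loss cannot remove it entirely.

### 1.2 Related work

**Performative prediction.** Model-agnostic methods need regularity in $\theta$, and their rates degrade with its dimension [5, 12]. The plug-in analysis of [9] and its extension to inference [17] rely on regularity of the fit. We assume neither.

**Learning under misspecification.** For linear models of dimension $D$, optimal design amplifies misspecification by $O(\sqrt D)$ [8]. For least squares the amplification is governed by a Lebesgue constant [10]. Linearizing a smooth atlas takes $D$ polynomial in $n$, so the bound of [8] gives a factor $c$ polynomial in $n$. Amortila et al. [2] avoid amplification under a bounded density ratio between test and training inputs, which is unavailable when any $\theta$ may be selected. Pacchiano et al. [13] separate planned from adaptive experiments for particular well-specified classes.

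**Hypothesis selection.** The minimum-distance method [16] compares $K$ candidates using $O(K^2)$ statistics fixed in advance. The closest work to ours is by Kamath et al. [6]. They use $\tilde O(K^{3/2})$ statistics that approximately preserve all pairwise distances, and obtain approximation factor 13. We use the same notion of distance preservation. A bound for finite classes cannot exploit smoothness beyond $s=1$, since an $\varepsilon$-net of the atlas can have $\varepsilon^{-d}$ points for every $s$.

**Spanners and girth.** Our greedy selection follows Althöfer et al. [1]. Our lower bounds use graphs of large girth, as do lower bounds for spanners and metric embeddings [11]. For $s\le1$ these classical arguments suffice. The new ingredient for $s>1$ is Lemma 1. Its proof uses a volume-weighted version of a known device, passing to a subgraph that maximizes $|E|/|V|^{1+\alpha}$ (see [15]).

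## 2 Plug-in protocol

Let $\mathcal B=[0,1]^d$ and $\mathrm{PR}^\beta(\theta)=\mathbb E_{z\sim\mathcal D_\beta(\theta)}\ell(z;\theta)$. As in [9], we assume that minimizers exist. Approximate minimizers add only their error to the bounds.

A *test* is a pair $\tau=(\theta,f)$ of a model and a measurable function $f$ with values in $[0,1]$. Fix a set $\mathcal T$ of tests. We represent maps as vectors in $\ell^\infty(\mathcal T)$:
$$F_\beta(\theta,f)=\mathbb E_{\mathcal D_\beta(\theta)}f,\qquad F(\theta,f)=\mathbb E_{\mathcal D(\theta)}f .$$
Write $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_S$ for the supremum over $S\subseteq\mathcal T$. A loss is *admissible* if $(\theta,\ell(\cdot;\theta))\in\mathcal T$ for every $\theta$.

If $\mathcal T$ contains all tests, the distance between two maps is their largest total-variation distance over $\theta$. Taking 1-Lipschitz tests on a space of diameter one gives Wasserstein distance. Taking only the tests of a single loss gives $\sup_\theta|\mathrm{PR}^\beta(\theta)-\mathrm{PR}(\theta)|$.

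**Definition 1 (Misspecification).** The misspecification of the atlas is $\eta=\min_{\beta\in\mathcal B}\|F_\beta-F\|$.

**Definition 2 (Smoothness).** Let $s>0$ and $r=\lceil s\rceil-1$. The atlas is *$(s,L)$-smooth* if, for every test $\tau$, the function $\beta\mapsto F_\beta(\tau)$ has partial derivatives of orders $1,\dots,r$ bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$.

For $s=1$ this is the smoothness condition of [9]. It places no restriction on the dependence on $\theta$.

**Definition 3 (Design).** A finite nonempty set $S\subseteq\mathcal T$ is a *$(t,\varepsilon)$-design* if
$$\|F_\beta-F_{\beta'}\|\le t\,\|F_\beta-F_{\beta'}\|_S+\varepsilon\qquad\text{for all }\beta,\beta'.$$

This property depends only on the atlas, so a design can be chosen before seeing any data.

**Algorithm 1.** *Input: an atlas and a $(t,\varepsilon)$-design $S$.*

1. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from the models appearing in $S$. Observe $z_i\sim\mathcal D(\theta_i)$.
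2. For $(\theta,f)\in S$, let $\hat F(\theta,f)$ be the average of $f(z_i)$ over $\{i:\theta_i=\theta\}$, or $0$ if this set is empty. Fit
$$\hat\beta=\arg\min_\beta\Big\{t\,\|F_\beta-\hat F\|_S+\min_\theta\mathrm{PR}^\beta(\theta)\Big\}.$$
3. Return $\hat\theta_{\rm PO}=\arg\min_\theta\mathrm{PR}^{\hat\beta}(\theta)$.

Step 2 is a minimum-distance fit with a bias toward maps that promise low risk. This kind of bias goes back to Kumar and Becker [7].

## 3 Excess risk

The distortion $t$ of the design controls the misspecification error, and its size controls the statistical error.

**Theorem 2.** *Let $S$ be a $(t,\varepsilon)$-design of size $m$. With probability at least $1-\delta$, simultaneously for all admissible losses,*
$$\mathrm{PR}(\hat\theta_{\rm PO})-\min_\theta\mathrm{PR}(\theta)\le(2t+2)\,\eta+\varepsilon+2t\sqrt{\frac{8m\log(3m/\delta)}{n}}.$$

### 3.1 Bounding the size of the design

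By Taylor's theorem, a smooth atlas lies within $\varepsilon$ of $K=O(\varepsilon^{-d/s})$ polynomial patches. Each patch is contained in a subspace of bounded dimension. We build a design greedily: while two maps are far apart but look close on $S$, we add a test that separates them.

Suppose the patches were single points. The selected pairs would then form a graph without short cycles, because differences sum to zero around a cycle. For larger patches this argument fails, since a cycle may enter and leave a patch at distant points. Cutting the patches into pieces of diameter $\varepsilon$ repairs it, but can produce $\varepsilon^{-d}$ pieces and so loses the benefit of smoothness.

The next lemma shows that subspaces nevertheless cost almost no more than points.

**Lemma 1.** *Fix integers $p,k\ge1$ and reals $\sigma,\zeta\in(0,1)$. There is a constant $C$ with the following property. Let $X_1,\dots,X_K$ be subspaces of dimension at most $p$ in a normed space, and let $R\ge1$. Let $(x_e,x'_e)_{e\in E}$ be finitely many pairs of points in $\bigcup_iX_i$ with*
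$$\|x_e\|,\|x'_e\|\le R,\qquad\|x_e-x'_e\|\le1 .$$
*If $|E|>CK^{1+\gamma_k}(KR)^\zeta$, then there are distinct $e_1,\dots,e_{2j}\in E$, with $1\le j\le k$, such that*
$$\Big\|\sum_{l=1}^{2j}(-1)^l\,(x_{e_l}-x'_{e_l})\Big\|\le\sigma .$$

**Theorem 3.** *Fix integers $p,k\geq1$, a real $t>2k-1$, and $\zeta\in(0,1)$. Suppose every $F_\beta$ lies within $\varepsilon\in(0,1]$ of a union of $K$ subspaces of dimension at most $p$. Then there is a $(t,(2t+3)\varepsilon)$-design of size at most*
$$C\,K^{1+\gamma_k}(K/\varepsilon)^\zeta ,$$
*where $C$ depends only on $p,k,t,\zeta$.*

Combining Theorems 2 and 3 gives the main guarantee.

**Theorem 4.** *Let $c>4k$ and $0<a<a_k$. For every $n$ and every $(s,L)$-smooth atlas, there is a design for which Algorithm 1 has the following guarantee. For every true map, with probability at least $1-\delta$ and simultaneously for all admissible losses,*
$$\mathrm{PR}(\hat\theta_{\rm PO})-\min_\theta\mathrm{PR}(\theta)\le c\,\eta+C\,n^{-a}\sqrt{\log(3/\delta)}.$$
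*The constant $C$ depends only on $s,d,L,k,c,a$.*

### 3.2 Lower bounds

In this subsection $\mathcal T$ contains all tests. A *one-round learner* knows the atlas and chooses all $n$ deployments, possibly at random, before seeing data. It may then select a model by any rule, plug-in or not.

A learner *achieves* $(c,a)$ if its excess risk is at most $c\eta+Cn^{-a}$ with probability at least $2/3$. This must hold for every $n$, every $(s,L)$-smooth atlas, every true map and every loss in $[0,1]$, with a single constant $C$.

**Theorem 5.** *Let $k\geq1$ and $0\le c<4k+4$. Suppose a one-round learner achieves $(c,a)$.*

- *(i) If its deployments do not depend on the loss, then $a\le a_k$.*
- *(ii) If $s>2$, then even if its deployments depend on the loss,*
$$a\le\frac{s}{2s+d(1+\kappa\gamma_k)},\qquad\kappa=\frac{s-2}{s+2}.$$

Theorem 4 and part (i) together give Theorem 1. Part (ii) needs some restriction on $s$. For $s\le1$, a learner who knows the loss can simply compare the plug-in optima of $K$ grid points.

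The following claim identifies the source of the term $\gamma_k$.

**Claim 1.** *With two rounds, every $c>4$ and $a<s/(2s+d)$ can be achieved. No learner achieves $a>s/(2s+d)$, even with full adaptivity and $\eta=0$.*

When $\eta=0$ the factor $c$ is irrelevant. Taking $k$ large in Theorem 4 then shows that one round already gives the optimal exponent.

## 4 Applications

### 4.1 Binary strategic classification

**Distribution atlas.** The learner accepts an individual when $\theta^\top x\ge T$. Suppose that individuals with label $y\in\{0,1\}$ can raise their score by at most $b_\beta(\theta,y)\ge0$, and move to the threshold when they can reach it. The model in [9] has $b_\beta\equiv\beta$. We allow any $b_\beta$ whose derivatives in $\beta$ of each order are uniformly bounded, such as a neural network with smooth activations and bounded inputs.

**Excess risk.** Take as tests all $[0,1]$-valued functions of the decision and the label. Let $\Phi_{\theta,y}$ be the distribution function of the unmanipulated score given $y$. Each $F_\beta(\tau)$ is an affine function, with bounded coefficients, of the two numbers $\Phi_{\theta,y}(T-b_\beta(\theta,y))$.

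If the functions $\Phi_{\theta,y}$ are uniformly $s$-smooth, so is the atlas, by the chain rule. Theorem 4 then covers all cost-weighted classification errors with a single experiment. Unlike the estimation bound in [9], it needs no lower bound on the score density.

### 4.2 Choosing among several atlases

**Distribution atlas.** Suppose the learner has $K$ competing mixture atlases, each mixing at most $p$ fixed maps. Their union lies in $K$ subspaces of dimension at most $p$.

**Excess risk.** Theorems 2 and 3 do not use the form of the parameter set. Applying them with $\varepsilon=1/n$ gives, for any $c>4k$ and $\zeta>0$, excess risk at most
$$c\,\eta+C\,(Kn)^\zeta\sqrt{K^{1+1/k}\log(3/\delta)/n}.$$
Here $\eta$ is the smallest misspecification among the $K$ atlases. Separating every pair of atlases individually would put $K^2$ under the square root.

## 5 Discussion

Smoothness of the atlas is enough to make plug-in optimization robust to misspecification. Without further assumptions, however, the factor on the misspecification and the statistical rate cannot be optimized separately.

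Our results concern exponents in the worst case over atlases. The constants in Lemma 1 are large, and we do not address the cost of computing the design or the fit. When the regularity conditions of [9] hold, their rate is faster. We leave open the boundary values $c=4k$, and the exact exponent for exploration tailored to one loss, which for $s>2$ lies between the bounds of Theorems 4 and 5(ii).

## A Proofs

### A.1 Notation

Constants may depend on the fixed parameters of the statement being proved, and may change between lines. We use the standard fact that a ball of radius $R$ in a $p$-dimensional normed space is covered by at most $(1+2R/\rho)^p$ balls of radius $\rho$.

### A.2 Proof of Theorem 2

Let $\xi=\sqrt{8m\log(3m/\delta)/n}$. We first show that $\|\hat F-F\|_S\le\xi$ with probability at least $1-\delta$. This is trivial if $\xi\ge1$. Otherwise, by a Chernoff bound, every model in the design is deployed at least $n/(2m)$ times, except with probability $me^{-n/(8m)}\le\delta/3$. Given such deployments, Hoeffding's inequality bounds the failure probability by $2me^{-n\xi^2/m}\le2\delta/3$.

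Work on this event. Let $\beta^\circ$ attain $\eta$, and write $\mathrm{err}(\beta)=\|F_\beta-\hat F\|_S$. Then $\mathrm{err}(\beta^\circ)\le\eta+\xi$. For every admissible loss,
$$
\begin{aligned}
\mathrm{PR}(\hat\theta_{\rm PO})
&\le \mathrm{PR}^{\hat\beta}(\hat\theta_{\rm PO})+\|F_{\hat\beta}-F_{\beta^\circ}\|+\eta\\
&\le \min_\theta\mathrm{PR}^{\hat\beta}(\theta)+t\,\mathrm{err}(\hat\beta)+t\,\mathrm{err}(\beta^\circ)+\varepsilon+\eta\\
&\le \min_\theta\mathrm{PR}^{\beta^\circ}(\theta)+2t\,\mathrm{err}(\beta^\circ)+\varepsilon+\eta\\
&\le \min_\theta\mathrm{PR}(\theta)+(2t+2)\eta+2t\xi+\varepsilon .
\end{aligned}
$$
The second line uses the design property, and the third uses the definition of $\hat\beta$. ∎

### A.3 Proof of Lemma 1

We pass to a dense subfamily whose points all lie near one subspace $Y$ of very small dimension. Modulo $Y$, the points can then be clustered cheaply, and a short cycle of clusters gives the required sum.

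Put $Z=KR$. By increasing $R$ and $C$, we may assume that $Z$ exceeds any given constant. Set
$$\alpha=\frac{\zeta}{10p},\qquad g=\lceil\log_{1+\alpha}(2\log Z)\rceil,\qquad\rho=\frac{\sigma}{2^{p+8}kg},$$
$$q=\lceil(1+4/\rho)^p\rceil,\qquad Q=\frac{2q}{2^\alpha-1}.$$
Then $g$, $q$ and $Q$ are all $(\log\log Z)^{O(1)}$.

Form a bipartite multigraph whose vertices are a left and a right copy of each subspace. The edge $e$ joins a left copy containing $x_e$ to a right copy containing $x'_e$. We call these two points the *ends* of $e$.

For $H\subseteq E$ and a vertex $i$, let $B_i(H)$ be the symmetric convex hull of the unit ball of that subspace together with the ends at $i$ of edges in $H$. Normalize volume so that the unit ball has volume one. Then $1\le\operatorname{vol}B_i(H)\le R^p$.

A *configuration* consists of a nonempty set $H\subseteq E$ and, for each vertex $i$ met by $H$:

- a body $B_i=B_i(H')$ for some $H'$ with $H\subseteq H'\subseteq E$, where $H'$ may depend on $i$;
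- a partition of the ends of $H$ at $i$ into $r_i\le q$ nonempty *clusters*, such that any two ends in one cluster differ by an element of $\rho B_i$.

Such a partition exists for every choice of $B_i$, by the covering bound. Give each cluster at $i$ the weight $w_i=(\operatorname{vol}B_i)^\alpha\ge1$. Give the configuration the weight
$$W=\sum_i(Q+r_i)\,w_i,$$
summing over the vertices met by $H$.

Fix a configuration with $H=E$. Its weight $W_0$ satisfies
$$W_0\le2K(Q+q)R^{p\alpha}\le Z^2 .$$
There are finitely many configurations, so we can choose one that maximizes $|H|/W^{1+\alpha}$. Since $|H|\le|E|$, it has $W\le W_0$.

**Step 1: the bodies are tight.** We claim that
$$B_i\subseteq2^{p+2}B_i(H).\tag{1}$$

Suppose first that $\operatorname{vol}B_i\ge2\operatorname{vol}B_i(H)$. Replacing $B_i$ by $B_i(H)$ and reclustering multiplies the $i$-th term of $W$ by at most $2^{-\alpha}(Q+q)/Q<1$. This contradicts maximality, so $\operatorname{vol}B_i<2\operatorname{vol}B_i(H)$.

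Now suppose that some $x\in B_i$ lies outside $2^{p+2}B_i(H)$. Then the sets
$$\tfrac12\big(B_i(H)+l\,2^{-p-1}x\big),\qquad l=0,\dots,2^{p+1},$$
are disjoint subsets of $B_i$. Their total volume exceeds $2\operatorname{vol}B_i(H)$, a contradiction. This proves (1).

**Step 2: a few clusters are close to all others.** From now on, regard $H$ as a bipartite multigraph on the clusters. Let $A$ be a nonempty set of clusters, with total weight $w(A)$. Let $H_A$ be the set of edges meeting $A$, and let $A^+\supseteq A$ be the set of clusters met by $H_A$.

Restricting the configuration to $H_A$ gives weight at most $(Q+1)w(A^+)$. Restricting it to $H\setminus H_A$, if that set is nonempty, gives weight at most $W-w(A)$. Apply maximality to both restrictions and add their edge counts. This gives
$$W^{1+\alpha}\le\big((Q+1)w(A^+)\big)^{1+\alpha}+\big(W-w(A)\big)^{1+\alpha}.$$
The last term is at most $W^\alpha(W-w(A))$. Therefore
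$$\frac{w(A^+)}{W}\ge\frac1{Q+1}\Big(\frac{w(A)}{W}\Big)^{1/(1+\alpha)}.$$

Iterate this $g$ times, starting from a single cluster, for which $w(A)/W\ge Z^{-2}$. Every ball of radius $g$ in the cluster graph then has weight at least
$$W\,(Q+1)^{-(1+\alpha)/\alpha}\exp\big(-2(1+\alpha)^{-g}\log Z\big)\ge W/J,$$
where $J=3(Q+1)^{2/\alpha}=(\log\log Z)^{O(1)}$.

The clusters have total weight at most $W$. A maximal family of disjoint balls of radius $g$ therefore has at most $J$ members. Call their centers *roots*. Every cluster is within graph distance $2g$ of a root.

**Step 3: all ends are close to a small subspace.** Let $Y$ be spanned by one end from each root, so $\dim Y\le J$. Define the seminorm $|x|=\operatorname{dist}(x,Y)$. Let $\Delta$ be the maximum of $1$ and the values $|x|$ over all ends $x$ of $H$.

The seminorm is at most $\Delta$ on each $B_i(H)$. By (1), any two ends $x,\tilde x$ in one cluster satisfy
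$$|x-\tilde x|\le2^{p+2}\rho\Delta=\frac{\sigma\Delta}{64kg}.$$

Every end can be joined to an end lying in $Y$ by crossing at most $2g$ edges and moving within at most $2g+1$ clusters. Crossing an edge changes the seminorm by at most one. Hence
$$\Delta\le2g+\frac{(2g+1)\Delta}{64g},$$
which implies $\Delta\le4g$. In particular, each cluster has diameter at most $\sigma/(16k)$ in the seminorm.

**Step 4: a short cycle cancels.** For each cluster $u$, choose $\bar x_u$ with $\|\bar x_u\|\le4g$ that is congruent modulo $Y$ to an end in $u$. If $e$ joins the left cluster $u$ to the right cluster $v$, there is $y_e\in Y$ with
$$\|x_e-x'_e-(\bar x_u-\bar x_v)-y_e\|\le\frac{\sigma}{8k}.$$
It follows that $\|y_e\|\le10g$.

The ball of radius $10g$ in $Y$ is covered by $(1+80kg/\sigma)^J=Z^{o(1)}$ balls of radius $\sigma/(4k)$. So there are $y\in Y$ and $H^*\subseteq H$, with $|H^*|\ge Z^{-o(1)}|H|$, such that
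$$\|x_e-x'_e-(\bar x_u-\bar x_v)-y\|\le\frac{\sigma}{2k}\qquad\text{for all }e=uv\in H^*.\tag{2}$$

Let $\gamma'=\gamma_k+\alpha\le2$. For large $Z$, the choice of $\alpha$ gives $W_0^{1+\gamma'}\le K^{1+\gamma_k}Z^{\zeta/2}$. Using maximality and $W\le W_0$, we obtain
$$\frac{|H^*|}{W^{1+\gamma'}}\ge Z^{-o(1)}\frac{|E|}{W_0^{1+\gamma'}}\ge Z^{\zeta/2-o(1)}.$$

There are at most $W$ clusters, and $\mathrm{ex}_k(N)=O(N^{1+\gamma'})$. For large $Z$, the multigraph $H^*$ therefore contains a cycle $e_1,\dots,e_{2j}$ with $j\le k$, where two parallel edges count as a cycle. In the alternating sum along this cycle, each $\bar x_u$ cancels, and so does $y$. By (2), the sum has norm at most $2k\cdot\sigma/(2k)=\sigma$. ∎

### A.4 Proof of Theorem 3

Let $U$ be the set of points of norm at most $2$ in the given subspaces. Every $F_\beta$ is within $\varepsilon$ of $U$. Choose $\sigma>0$ with $1-2\sigma>(2k-1)/t$.

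For each scale $\lambda=4(1-\sigma)^i\ge\varepsilon$, $i=0,1,\dots$, start from $S_\lambda=\emptyset$. As long as there are $x,x'\in U$ with
$$(1-\sigma)\lambda<\|x-x'\|\le\lambda\qquad\text{and}\qquad\|x-x'\|_{S_\lambda}<\lambda/t,$$
record this pair and add to $S_\lambda$ a test $\tau$ with $|x(\tau)-x'(\tau)|>(1-\sigma)\lambda$.

Consider a signed sum of between one and $2k$ distinct recorded differences. Evaluate it at the test added for the earliest of them. Every later difference is smaller than $\lambda/t$ in absolute value there. So the sum has norm greater than
$$(1-\sigma)\lambda-(2k-1)\lambda/t>\sigma\lambda.$$
Divide all vectors by $\lambda$ and apply Lemma 1 with $R=2/\varepsilon$ and $\zeta/2$. The procedure must stop after at most $CK^{1+\gamma_k}(K/\varepsilon)^{\zeta/2}$ steps.

Let $S$ be the union of the sets $S_\lambda$, adding one test if this union is empty. There are $O(\log(4/\varepsilon))$ scales, so $S$ has the stated size. By the stopping rule,
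$$\|x-x'\|\le t\|x-x'\|_S+\varepsilon\qquad\text{for all }x,x'\in U.$$
Replacing $x,x'$ by nearby vectors $F_\beta,F_{\beta'}$ adds at most $(2t+2)\varepsilon$. ∎

### A.5 Proof of Theorem 4

Divide $\mathcal B$ into $K=N^d$ equal cubes. On each cube, $F_\beta$ is within $\varepsilon=CN^{-s}$ of its Taylor polynomial of degree $r$ at the center. This polynomial has $p=\binom{d+r}{r}$ coefficients in $\ell^\infty(\mathcal T)$ and takes values in their span.

Take $t=c/2-1>2k-1$ and $N=\lceil n^{a_k/s}\rceil$. We may assume $\varepsilon\le1$, since bounded $n$ is covered by the constant. Theorem 3 gives a $(t,CN^{-s})$-design of size
$$m\le CN^{d(1+\gamma_k)+(d+s)\zeta}.$$
Since $n$ has order $N^{2s+d(1+\gamma_k)}$, Theorem 2 bounds the excess risk by
$$c\,\eta+CN^{-s+(d+s)\zeta}\sqrt{\log(3/\delta)}.$$
Choosing $\zeta$ small enough completes the proof. ∎

### A.6 Proof of Theorem 5

Because $\mathrm{ex}_k$ is monotone, there is a sequence $M\to\infty$ of bipartite graphs $G$ on $\{0,\dots,M-1\}^d$ with no cycle shorter than $2k+2$ and with
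$$|E|=M^{d(1+\gamma_k)+o(1)}$$
edges. For each edge $e=(u,v)$, define
$$h_e(w)=\min\{\operatorname{dist}_{G-e}(u,w),\,2k+1\}-\big(k+\tfrac12\big).$$
Then $h_e(u)=-(k+\frac12)$ and $h_e(v)=k+\frac12$. Across every other edge, $h_e$ changes by at most one.

All distributions below are Bernoulli, so we identify a map with its mean function. Smoothness of the mean in $\beta$ implies smoothness for every test.

Given a division of $\mathcal B$ into $N^d$ equal cubes, a *bump* on a cube is a rescaled copy of one fixed smooth function with values in $[0,1]$. It is supported in the interior of the cube and equals one on the concentric cube of half the side length. Set $\varepsilon=c_0N^{-s}$. For small $c_0$, any combination of bumps with coefficients at most $(2k+1)\varepsilon$ in absolute value is $(s,L/2)$-smooth. We also require $(2k+2)\varepsilon\le\frac14$.

**Part (i).** Take $N=M$, and let $\varphi_w$ be the bump on the cube indexed by $w$, with center $\beta_w$. Let $\Theta=E\times\{+,-\}$, and define the atlas by
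$$\mu_\beta(e,\pm)=\tfrac12\pm2\varepsilon\sum_wh_e(w)\varphi_w(\beta).$$

For each edge $e=(u,v)$ and sign $b\in\{-1,1\}$, define a true map
$$\mu^{e,b}(\theta)=\begin{cases}\frac12\pm b\,(2k+2)\varepsilon,&\theta=(e,\pm),\\[2pt] \frac12\big(\mu_{\beta_u}(\theta)+\mu_{\beta_v}(\theta)\big),&\text{otherwise.}\end{cases}$$
It is within $\varepsilon$ of $\mu_{\beta_v}$ if $b=1$, and within $\varepsilon$ of $\mu_{\beta_u}$ if $b=-1$. Thus $\eta\le\varepsilon$.

Let the loss equal $z$ at the two models $(e,\pm)$ and $1$ elsewhere. The two true maps have different optima. Under either map, every nonoptimal model has excess risk at least $(4k+4)\varepsilon$.

There are $D=|E|$ disjoint pairs of models, and the deployments depend on neither the loss nor the true map. So some pair is deployed at most $n/D$ times in expectation. Its two true maps agree on all other models. Hence the KL divergence between the two laws of the data is at most $C\varepsilon^2n/D$.

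Take $n=\lfloor c_1D/\varepsilon^2\rfloor$ with $c_1$ small. By Pinsker's inequality, the two laws are within $1/5$ in total variation. Under one of them, the learner therefore misses the optimum with probability at least $2/5>1/3$. Achieving $(c,a)$ requires
$$Cn^{-a}\ge(4k+4-c)\,\varepsilon.\tag{3}$$
Since $n=N^{2s+d(1+\gamma_k)+o(1)}$, this gives $a\le a_k$.

**Part (ii).** We now fix the loss $\ell(z;\theta)=z$, and let the atlas determine which pair of models matters.

Put $P=\lceil M^{4/(s-2)}\rceil$ and $N=MP$, so that $M=N^{\kappa+o(1)}$. Divide $[0,1]^d$ into $P^d$ equal cubes $I_j$. The cubes $(w+I_j)/M$ then divide $\mathcal B$ into $N^d$ parts. Let $\varphi_{w,j}$ be their bumps.

In the middle half of each $I_j$, choose distinct points $y_{j,e}$, $e\in E$, from a grid of spacing $1/(2PM^2)$. This is possible because $|E|\le M^{2d}$. Let
$$\Psi(y)=\sum_{l=1}^d(1-\cos2\pi y_l).$$
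Any two chosen points differ by at least $1/(2PM^2)$ modulo one in some coordinate. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le\frac12$,
$$\Psi(y_{j,e}-y_{j',e'})\ge2P^{-2}M^{-4}\ge2P^{-s}\qquad\text{whenever }(j,e)\ne(j',e').\tag{4}$$

The models are the triples $(j,e,\pm)$, and the atlas is
$$\mu_\beta(j,e,\pm)=\tfrac12+(4k+4)c_0M^{-s}\,\Psi(M\beta-y_{j,e})\pm2\varepsilon\sum_wh_e(w)\varphi_{w,j}(\beta).$$
For small $c_0$, it takes values in $[0,1]$ and is $(s,L)$-smooth.

Fix $j$ and $e=(u,v)$, and put $\beta_w=(w+y_{j,e})/M$. By periodicity, the $\Psi$ term of every model is the same at $\beta_u$ and $\beta_v$. So these two maps differ by at most $2\varepsilon$ outside the pair $(j,e,\pm)$. On that pair the $\Psi$ term vanishes.

Define two true maps as in part (i): they equal $\frac12\pm b(2k+2)\varepsilon$ on this pair, and the average of $\mu_{\beta_u}$ and $\mu_{\beta_v}$ elsewhere. Again $\eta\le\varepsilon$. By (4), every model outside the pair has risk at least
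$$\tfrac12+(8k+8)\varepsilon-(2k+1)\varepsilon.$$
So every nonoptimal model again has excess risk at least $(4k+4)\varepsilon$.

The atlas and the loss are the same for all pairs, and the number of pairs is
$$D=P^d|E|=N^{d(1+\kappa\gamma_k)+o(1)}.$$
The argument leading to (3) applies unchanged and gives the stated bound. ∎

### A.7 Proof of Claim 1

**Upper bound.** Divide $\mathcal B$ into $K=N^d$ cubes, with $N=\lceil n^{1/(2s+d)}\rceil$. Apply Theorem 3 to each cube separately, with one subspace, $k=1$ and $t=c/2-1$. The union of these designs has size $O(KN^{s\zeta})$, and it is a $(t,CN^{-s})$-design for the restriction of the atlas to each cube.

Spend $n/2$ samples on this union. Run Steps 2 and 3 of Algorithm 1 within each cube, obtaining $K$ candidate models. By Theorem 2, with probability at least $5/6$, the candidate from a cube containing $\beta^\circ$ has excess risk at most $c\eta+CN^{-s+s\zeta}$.

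In the second round, divide the remaining samples equally among the candidates and return the one with the smallest average loss. By Hoeffding's inequality, with probability at least $5/6$ this adds $O(\sqrt{K\log(2K)/n})$ to the risk. Taking $\zeta$ small gives the result.

**Lower bound.** We use the standard bandit argument [3]. Let the models be the $K=N^d$ cubes. Take $\ell(z;\theta)=z$ and $\mu_\beta(w)=\frac12-\varepsilon\varphi_w(\beta)$, with $\varepsilon=c_0N^{-s}$. When $\beta$ is the center of cube $w$, every model other than $w$ has excess risk $\varepsilon$.

Let $n_w$ be the expected number of deployments of $w$ under the constant map $\frac12$. The KL divergence from the data law under that map to the data law under the center of cube $w$ is at most $C\varepsilon^2n_w$. Since $\sum_w n_w=n$, Pinsker's and Jensen's inequalities bound the probability of returning the optimum, averaged over $w$, by
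$$1/K+C\varepsilon\sqrt{n/K}.$$
This is below $2/3$ when $K\ge2$ and $n$ is a small constant times $N^{2s+d}$. Hence $a\le s/(2s+d)$. ∎
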